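Claude

*Autonomous unpublished manuscript*

# ON THE DIVERGENCE OF WEIGHTED PATHS FOR SEMIDEFINITE PROGRAMMING

**ABSTRACT**

Every weighted path of a linear program converges. We show that this fails in semidefinite programming for the Nesterov–Todd (NT) and HKM paths, along which the eigenvalues of $XZ$ decrease proportionally. On a block diagonal problem of order four without strict complementarity, almost all of these paths diverge. On the same problem, every differentiable, scale invariant and data independent extension of the linear programming path equation has divergent paths. NT paths can also diverge under strict complementarity, arbitrarily close to the central path. On suitable problems, their motion along the optimal face approximates the suspension flow of any prescribed diffeomorphism of a compact connected manifold, and so it can be chaotic. For HKM paths, strict complementarity excludes such persistent motion.

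**Key words.** semidefinite programming, weighted center, weighted path, scale invariance, chaos.

## 1. Introduction

Through each strictly feasible primal-dual pair of a linear program runs a *weighted path*, given by
$$x_iz_i=\mu w_i,\qquad i=1,\dots,n,\quad 0<\mu\le 1 .$$
Megiddo [14] proved that it converges, as $\mu\downarrow0$, to a weighted center of the optimal face; see also Adler and Monteiro [1]. These paths are the trajectories of the primal-dual affine scaling direction. Because they converge, a choice of weights amounts to a choice of an optimal solution.

In semidefinite programming the central path still converges [8]. Weighted paths have been defined in two ways. The first replaces $XZ=\mu I$ by another algebraic equation. Monteiro and Pang [17] use $XZ+ZX=2\mu W$. Their paths converge [20, 15], but they depend on the scaling of the problem and miss part of the interior. Chua [3] uses a barrier built from principal minors. His paths fill the interior, and he proved their convergence under strict complementarity.

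The second way starts from Sturm and Zhang [23], who define weights by the eigenvalues of $XZ$. This notion is scale invariant and needs no barrier, but the weights no longer determine the center. Sturm and Zhang select a direction of motion by means of the symmetric primal-dual transformation. Following it while the weights shrink proportionally gives a trajectory of the NT affine scaling direction [19, 24]. The HKM direction [9, 12, 16] gives another such family of curves. Sim and Zhao [22] and Sim [21] showed that these curves are well defined and have optimal accumulation points, and studied their analyticity at $\mu=0$. As far as we know, their convergence has remained undecided, with or without strict complementarity. (The failure found by Muramatsu and Vanderbei [18] is of another kind: discrete affine scaling steps converge to a non-optimal point.)

We show that Megiddo's theorem does not carry over.

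1. On a block diagonal problem of order four without strict complementarity, the NT and HKM paths diverge from almost every starting point. Every scale invariant path equation in the sense of Definition 2.1 that is differentiable at the center has divergent paths there (Corollary 3.1). Differentiability cannot be dropped.

2. Strict complementarity does not save the NT paths. Take any diffeomorphism of a compact connected manifold. There is a strictly complementary problem on which NT paths, arbitrarily close to the central path, move along the optimal face according to an arbitrarily small $C^1$ perturbation of its suspension flow (Theorem 6.1). This is our main result. It yields chaotic paths, open sets of starting points with divergent paths, and divergent iterates for the Newton method of [23] with slowly shrinking targets.

3. Theorem 6.1 covers an open range of directions around NT. The HKM and dual HKM directions lie at its two ends, and for them the conclusion is false (Theorem 6.2).

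Section 2 defines weighted paths, and Section 3 treats the problem of order four. Section 4 reduces the paths of a strictly complementary family to a system of coupled angles. Section 5 shows that such systems can imitate any suspension flow. The main theorem follows in Section 6, and Section 7 compares the notions of weighted path.

**Notation.** All matrices of order $n$ are block diagonal with fixed block sizes, and $\mathcal S$ is the space of the symmetric ones. A pair of indices $i,j$ always refers to one block. We write $X\bullet Y=\operatorname{tr}X^{\mathrm T}Y$, $P_{\mathcal S}(X)=(X+X^{\mathrm T})/2$ and $[X,Y]=XY-YX$. A dot denotes $\mu\,\mathrm d/\mathrm d\mu$. A prime on a time dependent quantity denotes $\mathrm d/\mathrm dt$. The functions $\sin$ and $\cos$ act on vectors componentwise. Manifolds have no boundary.

## 2. The semidefinite programming problem and its weighted paths

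### 2.1. Problem statement

Given a subspace $\mathcal A\subseteq\mathcal S$ and $C_1,C_2\in\mathcal S$, we consider
$$\min\{X\bullet Z\mid X\in C_1+\mathcal A,\ Z\in C_2+\mathcal A^\perp,\ X\succeq0,\ Z\succeq0\}.$$

**Assumption 1.** *The set $\mathcal F^\circ$ of feasible pairs with $X\succ0$ and $Z\succ0$ is not empty.*

The optimal value is then zero. The problem is *strictly complementary* if $X^*+Z^*\succ0$ for some optimal pair.

For $X,Z\succ0$, let $D\succ0$ solve $DZD=X$. Each $L$ with $LL^{\mathrm T}=D$ satisfies
$$X=LVL^{\mathrm T},\qquad Z=L^{-\mathrm T}VL^{-1} \tag{1}$$
for some $V\succ0$, see [23]. Unless stated otherwise, we choose $L$ so that $V=\operatorname{diag}(v_1,\dots,v_n)$. The *weights* of the pair are the eigenvalues $w_i=v_i^2$ of $XZ$, listed block by block. The pairs in $\mathcal F^\circ$ with given weights form a *fibre*. Its elements are weighted centers in the sense of [23].

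For a fixed $(X_0,Z_0)\in\mathcal F^\circ$, all feasible pairs satisfy
$$X\bullet Z_0+X_0\bullet Z=X\bullet Z+X_0\bullet Z_0 .$$
Feasible pairs with bounded gap are therefore bounded. Since $\det X\det Z=\prod w_i$, the pairs whose weights lie in a compact subset of $(0,\infty)$ form a compact subset of $\mathcal F^\circ$.

### 2.2. Definition of weighted paths

In linear programming, the weighted paths solve $\dot x_i+(x_i/z_i)\dot z_i=x_i$. We consider the scale invariant extensions of this equation whose coefficients depend on $X$ and $Z$ only.

**Definition 2.1.** A *rule* assigns continuously to each pair $X,Z\succ0$ a linear operator $\Phi_{X,Z}$ on $\mathcal S$, such that:

- (R1) $\Delta\bullet\Phi_{X,Z}\Delta>0$ for $\Delta\ne0$;
- (R2) $\Phi_{LXL^{\mathrm T},\,\beta L^{-\mathrm T}ZL^{-1}}(\beta L^{-\mathrm T}\Delta L^{-1})=L(\Phi_{X,Z}\Delta)L^{\mathrm T}$ for invertible $L$ and $\beta>0$;
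- (R3) $\Phi_{X,Z}\Delta=XZ^{-1}\Delta$ if $X$, $Z$ and $\Delta$ are diagonal.

A *weighted path* is a $C^1$ curve $(X(\mu),Z(\mu))\in\mathcal F^\circ$, $0<\mu\le1$, with
$$\dot X+\Phi_{X,Z}\dot Z=X. \tag{2}$$
Its weights are the weights at $\mu=1$. It *diverges* if it has no limit as $\mu\downarrow0$.

By (R1), equation (2) has exactly one solution $(\dot X,\dot Z)\in\mathcal A\times\mathcal A^\perp$.

**Lemma 2.1.** *For diagonal $V$ we have $(\Phi_{V,V}\Delta)_{ij}=\phi_{ij}\Delta_{ij}$ with numbers $\phi_{ij}>0$, and $\phi_{ij}=1$ if $v_i=v_j$. In particular, $\Phi_{X,Z}$ is self-adjoint and maps $Z$ to $X$.*

*Each point of $\mathcal F^\circ$ starts a weighted path. A path with weights $w$ has weights $\mu w$ at parameter $\mu$. It is bounded, and its accumulation points are optimal.*

**Proof:** By (R2), $\Phi_{V,V}$ commutes with conjugation by diagonal sign matrices. Hence each $e_ie_j^{\mathrm T}+e_je_i^{\mathrm T}$ with $i\neq j$ is an eigenvector. Diagonal matrices are fixed, by (R3). If $v_i=v_j$, a rotation over $\pi/4$ preserves $V$ and makes this eigenvector diagonal, so $\phi_{ij}=1$.

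With $D_X=L^{-1}\dot XL^{-\mathrm T}$ and $D_Z=L^{\mathrm T}\dot ZL$, equation (2) becomes
$$(D_X)_{ij}+\phi_{ij}(D_Z)_{ij}=v_i\delta_{ij}. \tag{3}$$
In each block, the dot derivative of $\operatorname{tr}(XZ)^k$ is therefore
$$k\sum_iv_i^{2k-1}(D_X+D_Z)_{ii}=k\operatorname{tr}(XZ)^k .$$
This gives the weights. The other claims follow from Peano's theorem and the compactness noted in Section 2.1. □

A *profile* is a continuous function $\phi>0$ on $(0,\infty)$ with $\phi(r)=\phi(1/r)$ and $\phi(1)=1$. It defines a rule for all block sizes through $\phi_{ij}=\phi(v_i/v_j)$. The standard directions are as follows.

| direction | $\Phi_{X,Z}\Delta$ | $\phi(r)$ | $\phi''(1)$ |
|---|---|---|---|
| NT | $D\Delta D$ | $1$ | $0$ |
| HKM | $P_{\mathcal S}(X\Delta Z^{-1})$ | $(r+1/r)/2$ | $1$ |
| dual HKM | inverse of $\Delta\mapsto P_{\mathcal S}(Z\Delta X^{-1})$ | $2/(r+1/r)$ | $-1$ |

For NT, (3) reads $D_X+D_Z=V$. Up to a factor, this is the Newton equation of [23] for a target proportional to $V$.

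Our examples can also be read as problems with one block. A rule for full matrices restricts to block diagonal ones, and a block diagonal path remains a path when all off-block entries are added to $\mathcal A$.

### 2.3. The rescaled flow

Fix $\Gamma\in\mathcal S$, let $T=\mu^{\Gamma/2}$, and define
$$\tilde X=T^{-1}XT^{-1},\qquad\tilde Z=\mu^{-1}TZT. \tag{4}$$
Along a weighted path, $(\tilde X,\tilde Z)$ has constant weights. Put
$$Y_X=P_{\mathcal S}(\Gamma\tilde X),\qquad Y_Z=P_{\mathcal S}(\Gamma\tilde Z),\qquad\Phi=\Phi_{\tilde X,\tilde Z}.$$

**Lemma 2.2.** *Equation (2) is equivalent to*
$$\dot{\tilde X}+\Phi\dot{\tilde Z}=H,\qquad H:=\Phi Y_Z-Y_X. \tag{5}$$
*If $L$ and $V$ belong to $(\tilde X,\tilde Z)$ as in (1), and $\hat\Gamma=L^{-1}\Gamma L$, then*
$$L^{-1}Y_XL^{-\mathrm T}=P_{\mathcal S}(\hat\Gamma V),\qquad L^{\mathrm T}Y_ZL=P_{\mathcal S}(V\hat\Gamma). \tag{6}$$
*For diagonal $V$,*
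$$2(L^{-1}HL^{-\mathrm T})_{ij}=(\phi_{ij}v_i-v_j)\hat\Gamma_{ij}-(v_i-\phi_{ij}v_j)\hat\Gamma_{ji}, \tag{7}$$
*and in each block where $\Gamma^2=\Gamma$,*
$$\operatorname{tr}(\Gamma\tilde X\tilde Z)=\sum_iv_i^2\hat\Gamma_{ii}^2+\sum_{i<j}(v_i^2+v_j^2)\hat\Gamma_{ij}\hat\Gamma_{ji}. \tag{8}$$

**Proof:** By (R2), equation (2) turns into
$$\dot{\tilde X}+Y_X+\Phi(\dot{\tilde Z}+\tilde Z-Y_Z)=\tilde X .$$
Since $\Phi\tilde Z=\tilde X$, this is (5). Substituting (1) gives (6), and Lemma 2.1 then gives (7). Finally, $\operatorname{tr}(\Gamma\tilde X\tilde Z)=\operatorname{tr}(\hat\Gamma V^2)=\operatorname{tr}(\hat\Gamma^2V^2)$. □

Call the problem *self-similar* if (4) maps $\mathcal F^\circ$ onto itself for all $\mu>0$. In that case $(\dot{\tilde X},\dot{\tilde Z})\in\mathcal A\times\mathcal A^\perp$, and (5) is an autonomous equation on $\mathcal F^\circ$ in the time $t=-\log\mu$. We call it the *rescaled flow*. Its forward orbits correspond to the weighted paths. It preserves each fibre, and its rest points are the zeros of $H$.

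## 3. A problem of order four

**Example 3.1.** *Take block sizes $2,1,1$, and let the feasible pairs be the positive semidefinite pairs*
$$X=\operatorname{diag}\left(\begin{bmatrix}a&x\\x&\eta\end{bmatrix},\,2-a,\,x\right),\qquad Z=\operatorname{diag}\left(\begin{bmatrix}y&z\\z&1\end{bmatrix},\,y,\,-2z\right).$$

The two affine spaces have orthogonal directions, of dimensions 3 and 2, and $X\bullet Z=\eta+2y$. The primal optimal face is the segment $x=\eta=0$, $0\le a\le2$. The last block vanishes in all primal and dual optimal solutions, so strict complementarity fails. The problem is self-similar for $\Gamma=\operatorname{diag}(0,1,0,\frac12)$, and (4) does not change $a$.

All weights $(1+\epsilon,1-\epsilon,1,2\omega)$ with $0\le\epsilon<1$ and $\omega>0$ occur. To see this, put
$$y=1+\omega/2,\qquad\eta=ay=1+\omega,\qquad z=-\omega/x .$$
The leading block of $XZ$ has trace 2. Its determinant passes from 1 to 0 as $x^2$ increases from $a\omega$ to $a\eta$.

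For $v_1\ne v_2$, define
$$\kappa=\frac{(\phi_{12}-1)(v_1+v_2)}{(\phi_{12}+1)(v_1-v_2)} .$$

**Theorem 3.1.** *For any rule, consider a weighted path of Example 3.1 whose weights satisfy $w_1\ne w_2$ and*
$$\kappa^2<\frac{(v_1-v_2)^2+2w_4}{(v_1+v_2)^2+2w_4}. \tag{9}$$
*Then $a$ is a nonconstant periodic function of $\log\mu$.*

**Proof:** We work with the rescaled flow and omit the tildes. Along a feasible direction, scaled as in (3), the derivative of $w_i$ is $v_i(D_X+D_Z)_{ii}$. Here $D_X+D_Z$ can be any element of $\mathcal S$. So the four weights form a submersion on the five-dimensional set $\mathcal F^\circ\cap\{w_1\neq w_2\}$, and the fibre is a finite union of circles. On it, $\phi_{12}$ is constant and $L$ is locally analytic, so the vector field is analytic.

Suppose that the fibre contains a rest point. Note that $|\kappa|<1$ by (9). Formula (7) gives $(1+\kappa)\hat\Gamma_{12}=(1-\kappa)\hat\Gamma_{21}$, so that
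$$\hat\Gamma_{12}=(1-\kappa)h,\qquad\hat\Gamma_{21}=(1+\kappa)h$$
for some $h$. The leading block of $\hat\Gamma$ has trace 1 and determinant 0. Therefore
$$(1-\kappa^2)h^2=\hat\Gamma_{11}\hat\Gamma_{22}\le\tfrac14 .$$
In this block $xz=\operatorname{tr}(\Gamma XZ)-\operatorname{tr}(\Gamma X\Gamma Z)$, and the last trace equals $\sum_{i,j}v_iv_j\hat\Gamma_{ij}^2$. With (8) we obtain
$$w_4=-2xz=2h^2\left(\kappa^2(v_1+v_2)^2-(v_1-v_2)^2\right).$$
Thus $h\ne0$. By (9), the expression in parentheses is less than $2(1-\kappa^2)w_4$. This gives $w_4<w_4$, a contradiction.

The orbit is therefore a full circle, traversed periodically. If $a$ were constant on it, so would be $y=w_3/(2-a)$ and $\eta=\sum w_i-2y$. The equations
$$z=-\frac{w_4}{2x},\qquad(a\eta-x^2)(y-z^2)=w_1w_2$$
would then leave finitely many points, which is impossible. □

**Corollary 3.1.** *Consider Example 3.1.*

*(i) Every NT, HKM or dual HKM path with $w_1\ne w_2$ diverges. This covers all starting points outside a proper algebraic subset of $\mathcal F^\circ$.*

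*(ii) Every rule that is differentiable at $(I,I)$ has divergent paths with all weights arbitrarily close to 1.*

*(iii) Every profile with $1/r<\phi(r)<r$ for some $r>1$ has divergent paths.*

**Proof:** In (i) we have $|\kappa|\le|v_1-v_2|/(v_1+v_2)$, which implies (9).

For (ii), take $w=(1+\epsilon,1-\epsilon,1,1)$. By (R2) for a permutation matrix, $\phi_{12}$ is an even function of $\epsilon$. Hence $\phi_{12}=1+o(\epsilon)$ and $\kappa\to0$, while the right side of (9) tends to $1/3$.

In (iii), the hypothesis says that $|\kappa|<1$ when $v_1/v_2=r$. Then (9) holds for large $w_4$. □

The next rule is not differentiable and lies on the boundary of the range in (iii). Its paths turn out to be those of Chua [3].

**Lemma 3.1.** *For the profile $\phi(r)=\max(r,1/r)$, every weighted path of every problem converges.*

**Proof:** We argue block by block. By (3), the $(i,j)$ entry of $L^{-1}(\dot XZ+X\dot Z-XZ)L$ is $(v_i-\phi_{ij}v_j)(D_Z)_{ij}$. It vanishes for $v_i\ge v_j$. Hence the sum of the eigenspaces of $XZ/\mu$ for the eigenvalues below any given level does not move.

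In a fixed orthonormal basis, $XZ$ is therefore lower triangular with diagonal $\mu w_1\ge\dots\ge\mu w_n$. Let $X=L_XL_X^{\mathrm T}$ be the Cholesky factorization. The matrix $L_X^{\mathrm T}ZL_X=L_X^{-1}XZL_X$ is symmetric and lower triangular, so it equals $\mu\operatorname{diag}(w)$. This means $Z=-\mu\nabla b(X)$ for the strictly convex barrier
$$b(X)=-\sum_i(w_i-w_{i+1})\log\det X_{[i]},$$
where $w_{n+1}=0$ and $X_{[i]}$ is the leading submatrix of order $i$. These conditions determine the feasible pair uniquely. The path is thus a bounded semialgebraic function of $\mu$, and has a limit. □

## 4. The flow near the central path

**Example 4.1.** *Let $\mathcal L$ be a subspace of $\Re^p$. For $k=1,\dots,p$, let $X$ and $Z$ have the blocks*
$$\begin{bmatrix}a_k&x_k\\x_k&\eta_k\end{bmatrix},\ \ 2-a_k\qquad\text{and}\qquad\begin{bmatrix}y_k&z_k\\z_k&1\end{bmatrix},\ \ y_k,$$
*respectively, where $x\in\mathcal L$ and $z\in\mathcal L^\perp$.*

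The gap is $\sum_k(\eta_k+2y_k)$. The primal optimal face is the cube $x=\eta=0$, $a\in[0,2]^p$. Its midpoint and the dual optimal solution add up to $I$, so the problem is strictly complementary.

The pair $(I,I)$ is feasible. The problem is self-similar for the matrix $\Gamma$ with blocks $\operatorname{diag}(0,1)$ and $0$, and (4) again does not change $a$. Let $R_{\mathcal L}$ be the reflection that equals $I$ on $\mathcal L$ and $-I$ on $\mathcal L^\perp$.

**Lemma 4.1.** *Let $\phi$ be an analytic profile and $\gamma=\phi''(1)$. Let $C=\operatorname{diag}(c_1,\dots,c_q)$ be nonsingular, $q\le p$, and let $S$ be the leading $q\times q$ submatrix of $R_{\mathcal L}-\gamma I$.*

*For small $\epsilon>0$, Example 4.1 has a fibre with weights $1+O(\epsilon)$ that contains a torus as a relatively open subset. In angular coordinates $\theta\in(\Re/2\pi\mathbb Z)^q$ on this torus, the rescaled flow and the variables $a_1,\dots,a_q$ satisfy*
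$$\theta'=\frac\epsilon2\,\big(SC\sin\theta+O(\epsilon)\big),\qquad a_k=1+\epsilon\big(c_k\cos\theta_k+O(\epsilon)\big). \tag{10}$$
*The error terms are measured in the $C^1$ norm.*

**Proof:** Here we take $L=D^{1/2}$ in (1), and write $V=I+E$. On a block of order two,
$$\Phi_{V,V}\Delta=\Delta+\psi\,[V,[V,\Delta]],\qquad\psi=\frac{\phi(v_1/v_2)-1}{(v_1-v_2)^2}.$$
Since $\phi'(1)=0$, the factor $\psi$ is a symmetric analytic function of the eigenvalues. Hence it is analytic in $V$, and it equals $\gamma/2$ at $V=I$.

Let $P$ be the orthogonal projection onto $\mathcal A$, and $R=2P-\mathrm{id}$. Linearizing (1) at $(I,I)$ gives $E=\frac12(\Delta X+\Delta Z)$ and $D-I=\frac12(\Delta X-\Delta Z)$, to first order. So $E$ is an analytic coordinate on $\mathcal F^\circ$ near $(I,I)$. Up to $O(\|E\|^2)$,
$$\tilde X=I+2PE,\qquad D=I+RE,\qquad\hat\Gamma=\Gamma+\tfrac12[\Gamma,RE]. \tag{11}$$
By (6),
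$$L^{-1}HL^{-\mathrm T}=\tfrac12[V,\hat\Gamma-\hat\Gamma^{\mathrm T}]+\psi\,[V,[V,P_{\mathcal S}(V\hat\Gamma)]].$$
Inserting (11), we find $H=\frac12[E,[\Gamma,RE-\gamma E]]+O(\|E\|^3)$. As $\Phi$ is the identity at $E=0$, equation (5) yields
$$E'=-\dot E=-\tfrac14\,[E,[\Gamma,RE-\gamma E]]+O(\|E\|^3), \tag{12}$$
with an analytic remainder.

Now let the $k$-th block of order two of $E$ be
$$E_k=\epsilon c_k\begin{bmatrix}\cos\theta_k&\sin\theta_k\\\sin\theta_k&-\cos\theta_k\end{bmatrix},\qquad k\le q,$$
and let all other blocks vanish. These matrices form the part of one fibre that lies in the coordinate neighborhood. So they form an invariant torus.

On the off-diagonal entries, $R$ acts as $R_{\mathcal L}$. The $k$-th block of $[\Gamma,RE-\gamma E]$ is therefore
$$\epsilon(SC\sin\theta)_kJ_2,\qquad J_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
Since $[E_k,J_2]=-2\,\partial E_k/\partial\theta_k$, equation (12) gives the first part of (10). The second part follows from $\tilde X=I+2PE+O(\epsilon^2)$. □

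## 5. Systems of coupled angles

We now study $\theta'=SC\sin\theta$ with $S$ symmetric and $C$ diagonal. Realizing prescribed dynamics within a restricted class of equations is a familiar theme, see [7, 25]. The obstacle here is the symmetry of $S$. It makes the system a gradient system for an indefinite metric, like the circuit equations of Brayton and Moser [2]. Moreover, the realization has to survive the error term in (10).

Let $\mathcal M$ be a compact connected smooth manifold. A smooth vector field $f$ on $\mathcal M$ is a *suspension field* if there is a smooth map $\chi:\mathcal M\to\Re/2\pi\mathbb Z$ with $\mathrm d\chi(f)=1$. Each smooth diffeomorphism of a compact connected manifold is the return map of such a field on its mapping torus. We fix $f$ and an open neighborhood $\mathcal U$ of $f$ in the $C^1$ topology.

A compact invariant $C^1$ manifold $\mathcal N$ of a vector field $F$ is *normally attracting* if there are $\lambda_1>\lambda_2\ge0$ with the following properties. The linearized flow, taken modulo the tangent spaces of $\mathcal N$, has norm $O(e^{-\lambda_1t})$. The backward linearized flow on these tangent spaces has norm $O(e^{\lambda_2t})$.

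We say that $F$ *carries $\mathcal U$ on $\mathcal N$* if, in addition, some smooth map from a neighborhood of $\mathcal N$ to $\mathcal M$ restricts to a diffeomorphism on $\mathcal N$ that sends $F$ to a field in $\mathcal U$. We use two classical theorems.

**(F1)** (Fenichel [5]; Hirsch, Pugh and Shub [10].) A normally attracting manifold is asymptotically stable. Every vector field sufficiently close to $F$ in $C^1$ has a normally attracting manifold that is $C^1$-close to $\mathcal N$. Hence carrying $\mathcal U$ is a $C^1$-open property.

**(F2)** (Fenichel [6].) Consider a smooth system
$$\xi'=F_1(\xi,z),\qquad z'=-\Lambda\beta(\xi,z)z+F_2(\xi,z),$$
where $z$ is scalar and $\Lambda\beta(\xi,0)>0$ on a compact set. For large $|\Lambda|$ it has a locally invariant graph $z=z_\Lambda(\xi)$ over a fixed neighborhood of that set, and $z_\Lambda\to0$ in $C^2$. The linearized flow transverse to the graph contracts at a rate of order $|\Lambda|$.

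We pass through the larger class of systems
$$(\nabla K(\xi))'=S\xi,\qquad S=S^{\mathrm T}, \tag{13}$$
considered where $\nabla^2K$ is nonsingular. The first lemma doubles the variables, as in the gradient extension of [4]. The doubling adds a transposed linear equation, which we stabilize by a fast rotation.

**Lemma 5.1.** *There is a smooth even function $K$ on some $\Re^d$, with $K(0)=0$, and a symmetric $S$ such that (13) carries $\mathcal U$ on a manifold $\mathcal N_0$ with $\mathcal N_0\cap(-\mathcal N_0)=\emptyset$. Moreover, there is a quadratic form $Q$ such that all convex combinations of $Q$ and $K$ have nonsingular Hessians on $\mathcal N_0$.*

**Proof:** Choose an embedding $\iota:\mathcal M\to\Re^N$ whose first component is 1. Identify $\mathbb C^N$ with $\Re^{2N}$, and let the skew matrix $J$ represent multiplication by $i$. A subscript $f$ denotes differentiation along $f$. For a large integer $\nu$, put
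$$u=e^{i\nu\chi}\iota,\qquad u_f=e^{i\nu\chi}(i\nu\iota+\iota_f).$$
Dividing $u$ or $u_f$ by its first component and taking the real part returns $\iota$. So both maps are embeddings, and $u_f(\mathcal M)$ is disjoint from its negative. Below, $O(\cdot)$ is uniform in $\nu$.

*A matrix field.* Write a tangent vector as $\zeta=(\rho/\nu)f+\zeta_0$, with $\mathrm d\chi(\zeta_0)=0$. Then
$$e^{-i\nu\chi}\,\mathrm du(\zeta)=\rho(i\iota+\iota_f/\nu)+\mathrm d\iota(\zeta_0), \tag{14}$$
$$e^{-i\nu\chi}(\mathrm du_f-i\nu\,\mathrm du)(\zeta)=i\rho\,\iota_f+\mathrm d\iota_f(\zeta). \tag{15}$$
Let $\mathcal T_\nu$ be the space of all vectors (14), and let $\Pi_\nu$ be the orthogonal projection onto $\mathcal T_\nu^\perp$. As functions on $\mathcal M$, we have $\Pi_\nu=\Pi_\infty+O(1/\nu)$ in $C^1$, where
$$\mathcal T_\infty=\Re\,i\iota\oplus\mathrm d\iota(\ker\mathrm d\chi).$$
Let $B_1$ map (14) to (15) and vanish on $\mathcal T_\nu^\perp$. The length of (14) is at least a constant times $|\rho|+\|\zeta_0\|$, so $B_1=O(1)$. Define
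$$B=e^{\nu\chi J}\big(\nu(J-\Pi_\nu)+B_1\big)e^{-\nu\chi J}.$$
By construction, $B\,\mathrm du=\mathrm du_f$.

For real $\beta\ne0$, all eigenvalues of $\beta J-\Pi_\infty$ have negative real part. Indeed, the symmetric part of this matrix is $-\Pi_\infty$. The real and imaginary parts of an eigenvector for any other eigenvalue would thus span a nonzero $J$-invariant subspace of $\mathcal T_\infty$. But $\mathcal T_\infty\cap J\mathcal T_\infty=\{0\}$, because the first components of $\iota$ and $\mathrm d\iota$ are 1 and 0. By compactness, the eigenvalues of $B$ also have negative real part when $\nu$ is large.

*The system.* In a tubular neighborhood of $u_f(\mathcal M)$, define
$$G(u_f(m)+e)=u(m)+B(m)^{-1}e$$
for small vectors $e$ normal to $u_f(\mathcal M)$. Then $G(u_f)=u$, and the Jacobian of $G$ at $u_f$ is $\mathrm DG=B^{-1}$. Using a cutoff, extend $G$ to a smooth odd map on $\Re^{2N}$. For $\xi=(\xi_1,\xi_2)$, let
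$$K=\xi_2^{\mathrm T}G(\xi_1),\qquad Q=-\xi_2^{\mathrm T}\xi_1,\qquad S\xi=(\xi_2,\xi_1),\qquad\mathcal N_0=u_f(\mathcal M)\times\{0\}.$$
On $\mathcal N_0$, the Hessian of $\lambda K+(1-\lambda)Q$ has zero diagonal blocks and the off-diagonal block $\lambda B^{-1}-(1-\lambda)I$. It is nonsingular for $0\le\lambda\le1$. System (13) reads
$$G(\xi_1)'=\xi_1,\qquad(\mathrm DG(\xi_1)^{\mathrm T}\xi_2)'=\xi_2 .$$
So $\mathcal N_0$ is invariant, and the flow on it is that of $f$.

*Normal attraction.* Linearize along $\mathcal N_0$ in the variables
$$e_1=e^{-\nu\chi J}B^{-1}\delta\xi_1,\qquad e_2=e^{-\nu\chi J}B^{-\mathrm T}\delta\xi_2 .$$
This gives
$$e_1'=(-\nu\Pi_\nu+B_1)e_1,\qquad e_2'=\big(\nu(-2J-\Pi_\nu)+B_1^{\mathrm T}\big)e_2 .$$
The tangent spaces of $\mathcal N_0$ are given by $\Pi_\nu e_1=0$ and $e_2=0$. We have
$$(\Pi_\nu e_1)'=-\nu\Pi_\nu e_1+(\Pi_\nu'+\Pi_\nu B_1)e_1 .$$
The last operator is $O(1)$. It vanishes on $\mathcal T_\nu$, because the tangent spaces are invariant. Hence $\Pi_\nu e_1$ decays at rate at least $\nu-O(1)$.

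For $e_2$, let $A=-2J-\Pi_\infty$, and let $Y\succ0$ solve $A^{\mathrm T}Y+YA=-I$. The matrix $Y$ is smooth on $\mathcal M$ and independent of $\nu$. Therefore
$$(e_2^{\mathrm T}Ye_2)'\le(-\nu+O(1))\|e_2\|^2 .$$
Both decay rates grow linearly with $\nu$. The exponential rates tangent to $\mathcal N_0$ are those of $f$, and do not depend on $\nu$. So $\mathcal N_0$ is normally attracting for large $\nu$. □

Let $\Psi(s)=\int_0^s\arcsin r\,\mathrm dr$ for $|s|<1$. The next lemma gives one term of $K$ a variable of its own.

**Lemma 5.2.** *Suppose that (13) carries $\mathcal U$ on $\mathcal N$, where*
$$K(\xi)=K_-(\xi)+c\Psi(\ell^{\mathrm T}\xi),\qquad c\ne0 .$$
*Suppose that $|\ell^{\mathrm T}\xi|<1$ and $\nabla^2K_-$ is nonsingular on $\mathcal N$. Then, for a suitable symmetric matrix, the system (13) with the function $K_-(\xi)+c\Psi(s)$ carries $\mathcal U$ on a manifold arbitrarily $C^1$-close to $\{(\xi,\ell^{\mathrm T}\xi)\mid\xi\in\mathcal N\}$.*

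**Proof:** Put $z=s-\ell^{\mathrm T}\xi$ and consider
$$(\nabla K_-(\xi))'=S\xi+\Lambda z\ell,\qquad(c\arcsin s)'=-\Lambda z .$$
The right side is the gradient of the quadratic form $\frac12\xi^{\mathrm T}S\xi-\frac12\Lambda z^2$, as required.

For $(\xi,z)$ near $\mathcal N\times\{0\}$, the implicit function theorem defines $\bar\xi$ near $\xi$ by
$$\nabla K(\bar\xi)=\nabla K_-(\xi)+c\,\ell\arcsin s .$$
We have $\bar\xi=\xi$ at $z=0$, so $(\bar\xi,z)$ are coordinates there. In these coordinates,
$$\bar\xi'=\nabla^2K(\bar\xi)^{-1}S\xi,\qquad z'=-\Lambda\beta z-\ell^{\mathrm T}(\nabla^2K_-)^{-1}S\xi,$$
where
$$\beta=\frac1{c\Psi''(s)}+\ell^{\mathrm T}(\nabla^2K_-)^{-1}\ell .$$
At $z=0$ we have $\det\nabla^2K=c\Psi''\beta\det\nabla^2K_-$. So $\beta$ does not vanish, and it has one sign on the connected set $\mathcal N$. Give $\Lambda$ this sign and apply (F2).

As $|\Lambda|\to\infty$, the field on the invariant graph tends in $C^1$ to the original one. By (F1), it carries $\mathcal U$ on a manifold close to $\mathcal N$. This manifold is also normally attracting in the full space, since the transverse rate tends to infinity. □

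**Lemma 5.3.** *There are a symmetric $S$ and a nonsingular diagonal $C$, of some order $q$, such that $\theta'=SC\sin\theta$ carries $\mathcal U$ on a manifold $\mathcal N\subset(-\pi/2,\pi/2)^q$ on which $\theta\mapsto\cos\theta$ is an embedding.*

**Proof:** Take $K$, $Q$ and $\mathcal N_0$ from Lemma 5.1, and a ball about the origin with $\mathcal N_0$ in its interior. By a *term* we mean a function $c\Psi(\ell^{\mathrm T}\xi)$ with $c\ne0$ and $|\ell^{\mathrm T}\xi|\le\frac12$ on the ball.

Sums of terms are $C^3$-dense among the smooth even functions on the ball that vanish at 0. The argument is that of [13]. All Taylor coefficients of $\Psi$ of positive even order are nonzero. So for $j\geq1$, the power $(\ell^{\mathrm T}\xi)^{2j}$ is a $C^3$ limit of multiples of finite differences of $\lambda\mapsto\Psi(\lambda\ell^{\mathrm T}\xi)$ at $\lambda=0$. These powers span the even polynomials without constant term, which are dense.

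Diagonalize the nonsingular form $Q$, and use $2\lambda^{-2}\Psi(\lambda s)\to s^2$. This approximates $Q$ by a sum $K_d$ of $d$ terms whose vectors $\ell_1,\dots,\ell_d$ form a basis. Next, approximate $K-K_d$ by a sum of terms $\Sigma$. After adding tiny terms, we may assume that the matrices $\ell\ell^{\mathrm T}$ occurring in $\Sigma$ span all symmetric $d\times d$ matrices.

Write $\Sigma$ as $r$ copies of $\Sigma/r$, and add the resulting terms to $K_d$ one at a time, copy after copy. This gives functions
$$K_j=\sum_{k\le j}c_k\Psi(\ell_k^{\mathrm T}\xi),\qquad d\le j\le q .$$
For good approximations and large $r$, each $K_j$ is $C^2$-close to a convex combination of $Q$ and $K$. Hence all $\nabla^2K_j$ are nonsingular on a fixed neighborhood of $\mathcal N_0$. Also, $K_q$ is $C^3$-close to $K$. By (F1), system (13) with $K_q$ carries $\mathcal U$ on a manifold $\mathcal N_1$ in that neighborhood, with $\mathcal N_1\cap(-\mathcal N_1)=\emptyset$.

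Apply Lemma 5.2 to the terms $q,q-1,\dots,d+1$ in turn. At each stage the Hessian is the direct sum of some $\nabla^2K_j$ and a nonsingular diagonal matrix, so the hypotheses hold. Then introduce $s_k=\ell_k^{\mathrm T}\xi$ for $k\le d$. A linear substitution preserves the form (13), so we arrive at
$$(C\arcsin s)'=\hat Ss,\qquad\hat S=\hat S^{\mathrm T},\quad C=\operatorname{diag}(c_1,\dots,c_q).$$
With $\theta=\arcsin s$ and $S=C^{-1}\hat SC^{-1}$, this is the required system.

In the variables $s$, its invariant manifold is as close as we wish to $\{(\ell_k^{\mathrm T}\xi)_k\mid\xi\in\mathcal N_1\}$. The map $\xi\mapsto\xi\xi^{\mathrm T}$ embeds $\mathcal N_1$. By the spanning property, so does $\xi\mapsto((\ell_k^{\mathrm T}\xi)^2)_k$. Embeddings of a compact manifold form a $C^1$-open set, and $\cos\theta_k=\sqrt{1-s_k^2}$. This proves the last claim. □

## 6. Weighted paths under strict complementarity

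**Theorem 6.1.** *Let $\phi$ be an analytic profile with $|\phi''(1)|<1$, for instance the NT profile. Let $f$ be a suspension field on a compact connected manifold $\mathcal M$, and let $\mathcal U$ be a $C^1$ neighborhood of $f$. Then there is a strictly complementary problem as in Example 4.1, with rational data, that has the following property.*

*For every $\delta>0$ there are weights $w$ with all $|w_i-1|<\delta$, a field $g\in\mathcal U$, a number $\tau>0$ and a $C^1$ embedding $\alpha:\mathcal M\to(0,2)^p$ into the primal optimal face, such that for each orbit $m(t)$ of $g$ some weighted path with weights $w$ satisfies*
$$a(\mu)=\alpha\big(m(\tau\log(1/\mu))\big),\qquad x(\mu)=O(\sqrt\mu),\qquad\eta(\mu)=O(\mu).$$

**Proof:** Take $S$ and $C$ from Lemma 5.3, and let $\gamma=\phi''(1)$. Choose $\lambda>0$ so small that $S_1=\lambda S+\gamma I$ has norm less than 1. The matrix
$$\begin{bmatrix}S_1&(I-S_1^2)^{1/2}\\(I-S_1^2)^{1/2}&-S_1\end{bmatrix}$$
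is a symmetric involution. It therefore equals $R_{\mathcal L}$ for a subspace $\mathcal L\subset\Re^{2q}$. By (F1), the conclusion of Lemma 5.3 survives small changes of $S$. So we may replace $\mathcal L$ by a nearby rational subspace, and adjust $S$ accordingly.

Apply Lemma 4.1, and put $\tau=\epsilon\lambda/2$. As $\epsilon\downarrow0$, the field on the torus, divided by $\tau$, tends to $SC\sin\theta$ in $C^1$. For small $\epsilon$ it carries $\mathcal U$ on a manifold close to $\mathcal N$, by (F1). By Lemma 5.3 and the second part of (10), the vector $a$ embeds this manifold. This defines $g$ and $\alpha$.

Undoing (4) leaves $a$ unchanged. It multiplies the bounded vectors $\tilde x$ and $\tilde\eta$ by $\sqrt\mu$ and $\mu$. □

If $\mathcal M$ is a circle and $\mathcal U$ is small, these paths wind forever toward a closed curve in the optimal face. Other choices give more complicated behavior.

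**Corollary 6.1 (chaos).** *For each $d\ge3$ there is a strictly complementary problem with NT paths, with weights arbitrarily close to 1, whose accumulation points form a manifold of dimension $d$. On the corresponding fibres, the rescaled flow has positive topological entropy.*

**Proof:** Let $f$ be the suspension of a hyperbolic automorphism of the torus of dimension $d-1$. This is a transitive Anosov flow. By structural stability, each $C^1$-close flow is a transitive Anosov flow as well. It has a dense forward orbit and positive entropy, see [11]. Now apply Theorem 6.1. □

Divergence also affects the discrete method that underlies these paths. Start with $(X^{(0)},Z^{(0)})\in\mathcal F^\circ$ and its matrix $V^{(0)}$ from (1). In iteration $j$, take one full Newton step of [23, Algorithm 1] toward the target
$$W^{(j+1)}=(1-h)^{j+1}V^{(0)} .$$
Thus $W^{(j+1)}-V^{(j)}$ is split as $D_X+D_Z$ along the scaled subspaces. The pair $(V^{(j)}+2D_X,\,V^{(j)}+2D_Z)$ is then transformed into $(V^{(j+1)},V^{(j+1)})$ by a positive definite matrix. By [23, Corollary 3.1], if $\|W^{(j+1)}-V^{(j)}\|_F\le\lambda_{\min}(W^{(j+1)})/3$, the step is strictly feasible and
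$$\|W^{(j+1)}-V^{(j+1)}\|_F\le\frac{\|W^{(j+1)}-V^{(j)}\|_F^2}{\lambda_{\min}(W^{(j+1)})}. \tag{16}$$

**Corollary 6.2.** *There is a strictly complementary block diagonal problem such that the following holds for every $\delta>0$.*

*(i) The NT paths diverge from a nonempty open subset of $\mathcal F^\circ$ on which all $|w_i-1|<\delta$.*

*(ii) From some point of this subset, and for all sufficiently small $h>0$, the above iteration reduces the gap linearly to zero, while $X^{(j)}$ does not converge.*

**Proof:** Apply Theorem 6.1 to a circle. Its proof gives a periodic orbit $\mathcal N$ of the rescaled flow $\psi^t$. This orbit is asymptotically stable within its fibre, and $a$ is not constant on it. Let $\mathcal B_r$ be the closed $r$-neighborhood of $\mathcal N$ in $\mathcal F^\circ$. We can choose $r,c,t_0>0$ such that $\mathcal B_r$ is compact and:

- $a$ varies by more than $c$ during $[0,t_0]$ along each orbit that starts in $\mathcal B_r$;
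- $\psi^{t_0}$ maps the part of the fibre in $\mathcal B_r$ into the interior of $\mathcal B_{r/2}$.

By compactness, the second property extends to all points of $\mathcal B_r$ whose weights are close enough to those of $\mathcal N$. The flow preserves the weights. So the orbits of these points lie in $\mathcal B_r$ at all multiples of $t_0$, which proves (i).

For (ii), start on $\mathcal N$ and put $\mu_j=(1-h)^{2j}$. Induction with (16) gives
$$\|W^{(j)}-V^{(j)}\|_F=O(h^2\sqrt{\mu_j}),$$
uniformly in $j$. Let $u_j$ be the iterate, rescaled by (4) with $\mu=\mu_j$. Its weights are within $O(h^2)$ of those of $\mathcal N$, so all $u_j$ lie in a fixed compact set. Moreover,
$$2(W^{(j+1)}-V^{(j)})=-2hV^{(j)}+O(h^2\sqrt{\mu_j}).$$
Comparing with (3), we obtain $u_{j+1}=\psi^{2h}(u_j)+O(h^2)$. Over any $\lceil t_0/(2h)\rceil$ consecutive steps, the iterates therefore follow an orbit within $O(h)$. For small $h$ they end each such run in $\mathcal B_r$, and $a$ varies by more than $c/2$ during each run. □

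The paths of Theorem 6.1 keep a speed $\|\dot X\|$ that is bounded away from zero, provided $\mathcal U$ is small. The last theorem shows that this is impossible for the two HKM profiles. So the condition $|\phi''(1)|<1$ cannot be relaxed to $|\phi''(1)|\le1$.

**Theorem 6.2.** *On a strictly complementary problem, every HKM or dual HKM path satisfies*
$$\int_0^1\left(\|\dot X\|_F^2+\|\dot Z\|_F^2\right)\frac{\mathrm d\mu}\mu<\infty .$$

**Proof:** By primal-dual symmetry it suffices to treat HKM. Let $(X^*,Z^*)$ be strictly complementary, and let $\Gamma$ be the orthogonal projection onto the range of $Z^*$. Then (4) fixes $(X^*,Z^*)$.

The path is bounded, and $X\bullet Z^*+X^*\bullet Z=\mu\sum w_i$. Hence the diagonal blocks of $\tilde X$ and $\tilde Z$ with respect to $\Gamma$ are bounded. As $\det\tilde X\tilde Z$ is constant, both matrices stay in a compact set of positive definite matrices.

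The operator $\mathcal G\Delta=P_{\mathcal S}(\Gamma\Delta)$ is self-adjoint, with eigenvalues among $0,\frac12,1$. The scaled subspace $\mathcal A_\mu=\mu^{-\mathcal G}\mathcal A$ is a rational function of $\sqrt\mu$ with values in a Grassmannian. So it lies within $O(\sqrt\mu)$ of a limit $\mathcal A_0$, and $\mathcal A_0$ and $\mathcal A_0^\perp$ are invariant under $\mathcal G$. Put
$$U_X=\dot{\tilde X}+Y_X,\qquad U_Z=\dot{\tilde Z}+\tilde Z-Y_Z .$$
Then $U_X$ and $\tilde X-X^*$ lie in $\mathcal A_\mu$, while $U_Z$ and $\tilde Z-Z^*$ lie in $\mathcal A_\mu^\perp$. Also $\Phi^{-1}U_X=\tilde Z-U_Z$, so $U_X$ and $U_Z$ are bounded.

Write $\approx$ for equality up to $O(\sqrt\mu)$, and let $\varrho=\tilde X\bullet Z^*=Y_X\bullet Z^*$. Since
$$Y_X=\mathcal G(\tilde X-X^*),\qquad\tilde Z-Y_Z=(\mathrm{id}-\mathcal G)(\tilde Z-Z^*),$$
these two matrices lie within $O(\sqrt\mu)$ of $\mathcal A_0$ and $\mathcal A_0^\perp$, respectively. Therefore
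$$Y_X\bullet U_Z\approx0,\qquad Y_X\bullet Y_Z\approx Y_X\bullet\tilde Z\approx\varrho .$$
In the inner product $\langle\Delta_1,\Delta_2\rangle_*=\Delta_1\bullet\Phi^{-1}\Delta_2$ we thus have
$$\|U_X\|_*^2=U_X\bullet\tilde Z=U_X\bullet Z^*=\dot\varrho+\varrho,\qquad\langle U_X,Y_X\rangle_*\approx\varrho .$$
For the HKM profile, expanding with (6) and (8) gives the identity
$$2\,Y_X\bullet Y_Z-Y_X\bullet\tilde Z-\|Y_X\|_*^2=\sigma:=\sum_{i<j}\frac{v_iv_j}{v_i^2+v_j^2}\big(v_i\hat\Gamma_{ij}-v_j\hat\Gamma_{ji}\big)^2 .$$
Hence $\|Y_X\|_*^2\approx\varrho-\sigma$, and
$$\|\dot{\tilde X}\|_*^2+\sigma=\|U_X-Y_X\|_*^2+\sigma\approx\dot\varrho .$$
Since $\varrho$ is bounded, the left side is integrable with respect to $\mathrm d\mu/\mu$. By (7),
$$(L^{-1}HL^{-\mathrm T})_{ij}=\frac{v_i^2-v_j^2}{4v_iv_j}\big(v_i\hat\Gamma_{ij}-v_j\hat\Gamma_{ji}\big),$$
so $\|H\|_F^2=O(\sigma)$. By (5), $\dot{\tilde Z}$ is square integrable as well. Finally, (4) gives $\|\dot X\|_F\le\|\dot{\tilde X}\|_F+O(\sqrt\mu)$, and likewise for $Z$. □

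## 7. Discussion

Sturm and Zhang [23] observed a trade-off between the uniqueness of the Monteiro–Pang centers and the scale invariance of their own. For weighted paths, a trade-off of this kind is unavoidable. By Corollary 3.1, a path equation of the form (2) that satisfies (R1) and (R3) cannot be scale invariant, differentiable and convergent on all problems.

The known constructions give up one property each. The NT and HKM paths give up convergence. Chua's paths give up differentiability of the rule at coinciding weights. The Monteiro–Pang paths give up scale invariance, and also cover only part of the interior.

The divergence proved here concerns the solution, since the duality gap always tends to zero. It requires an optimal set with more than one point. Our results do not cover methods that recenter toward the central path, or path equations whose coefficients depend on $\mathcal A$. We have not estimated the size of the problem in Theorem 6.1.

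Finally, Theorem 6.2 excludes motion of persistent speed, but it does not exclude an ever slower drift. We do not know whether HKM paths always converge under strict complementarity.
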